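\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\ev}{\Diamond}
\newcommand{\alw}{\Box}
\newcommand{\imp}{\Rightarrow}
\newcommand{\start}{\mathbf{start}}
\newcommand{\BNF}{\mathsf{BNF}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\code}{\mathit{code}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Ev}{\mathit{Ev}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Translating between B\"uchi Tree Automata and the\\ Branching-Time Normal Form: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The branching normal form $\BNF$ is the clause language of temporal resolution for CTL-type logics. We give a short, self-contained proof of Bolotov's theorem that a B\"uchi tree automaton can be translated into a set of $\BNF$ clauses which is satisfiable exactly when the automaton is non-empty. The translation consists of four clause schemas. They are already in normal form, and none of them says that the automaton is in only one state at a time. A direct breakpoint construction gives the converse translation for finite clause sets. On ordered trees with a fixed finite set of branching degrees, both translations preserve the tree language, provided that auxiliary propositions are hidden and each label determines the degree of its node. The new clause set also corrects the original one, which can be satisfiable for an empty automaton.
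\end{abstract}

\section{Introduction}

A property of computation trees can be given to a verification tool as an automaton or as a formula. Clausal temporal resolution \cite{FDP01} takes formulae, which in the branching-time case must be written in a normal form with very few kinds of clause \cite{BF99,ZHD09}. Following \cite{Bol22}, we call this form $\BNF$. Its relationship with tree automata determines which specifications the method can handle.

For linear time, Bolotov, Fisher and Dixon \cite{BFD02} matched the normal form with B\"uchi word automata. For branching time, Emerson and Sistla \cite{ES84} related tree automata to temporal logic with quantified propositions, a connection developed further by Laroussinie and Markey \cite{LM14,LM24}. The closest work is that of Bolotov \cite{Bol22}. Its main result, Theorem~1, states that from a B\"uchi tree automaton one can construct a $\BNF$ clause set that is satisfiable if, and only if, the automaton has an accepting run. Its Theorem~3 is the converse. The first construction has thirteen schemas, four of which need further rewriting, and the second rests on a tableau theorem proved elsewhere.

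The main result can also be reached by the classical description of runs in logic (see \cite{Tho97}). There one says that the nodes are partitioned according to their states, that each node and its children match some transition, and that every path keeps meeting accepting states. The formula is then brought into clause form by renaming subformulae \cite{BF99,ZHD09}, a transformation with its own correctness proof.

Our proof needs neither the partition nor the renaming. We take one proposition for each transition, allow any number of them to hold together, and ask for a single flag $f$ to recur on every path. The point is the meaning of the flag. It does not say that \emph{some accepting} transition holds, but that \emph{no non-accepting} transition holds. Any run threaded through the true transitions is then accepting, however the choices are made. Four schemas suffice, and correctness is one induction on the tree.

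Naming transitions by propositions is a familiar device. For the converse we use the separation of local conditions from eventualities, as in Vardi and Wolper \cite{VW86}, and the breakpoint construction of Miyano and Hayashi \cite{MH84}. We apply these directly to the clauses, so no closure, tableau or alternating automaton is needed. Equisatisfiability alone says little about expressive power, since it could be achieved by deciding emptiness first. We therefore also prove both directions tree by tree, for any fixed finite set of branching degrees. The proofs use no external results.

We fix notation for trees in \S\ref{sec:trees}, for $\BNF$ in \S\ref{sec:bnf} and for automata in \S\ref{sec:automata}. The main theorem is proved in \S\ref{sec:to-bnf} and its converse in \S\ref{sec:to-buchi}. In \S\ref{sec:example} we work through an example, which also shows that the clause set of \cite{Bol22} needs correction. We conclude in \S\ref{sec:discussion}.

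\section{Tree Notation}
\label{sec:trees}

\begin{definition}[Trees, paths and branches]
A \emph{tree} is a set $T$ of finite words over the positive integers which contains the empty word $\varepsilon$ (the \emph{root}), is closed under prefixes, and in which the children of each node $x$ are $x1,\dots,xd$ for some finite $d=\deg(x)\geq 1$. A \emph{path} is an infinite sequence of nodes, each a child of the one before. A \emph{branch} is a path from the root.
\end{definition}

\begin{definition}[Labelled trees]
Let $\Sigma$ be a finite alphabet and $D$ a finite set of positive integers. A \emph{$(\Sigma,D)$-tree} is a tree with all degrees in $D$, together with a label $V(x)\in\Sigma$ for each node $x$.
\end{definition}

\section{The Normal Form}
\label{sec:bnf}

We use the syntax and semantics of \cite{Bol22}, numbering the indices $1,2,\dots$. Nothing changes if there are only $K$ indices, as long as no degree exceeds $K$.

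\subsection{Language of $\BNF$}

\begin{definition}[Branching Normal Form]
Let $\alpha$ range over conjunctions of literals, $\beta$ over disjunctions of literals, $\gamma$ over literals and $i$ over indices. The constants $\top$ and $\bot$ may replace literals, and an empty disjunction is $\bot$. A \emph{clause} has one of the forms
\[
\begin{array}{lll}
\start\imp\beta & & \text{(initial clause)}\\
\alpha\imp\A\nx\beta & \alpha\imp\E\nx[\beta]_i & \text{(step clauses)}\\
\alpha\imp\A\ev\gamma & \alpha\imp\E\ev[\gamma]_i & \text{(sometime clauses).}
\end{array}
\]
A \emph{clause set} $\C$ is a finite set of clauses. It stands for the formula $\A\alw\bigwedge\C$.
\end{definition}

\subsection{Interpretation of $\BNF$}

A \emph{model} $\M$ consists of a set $W$ of states, an initial state $w_0$, a relation $R\subseteq W\times W$, a set $L(w)$ of propositions true at each state $w$, and for each index $i$ a function $\suc_i\colon W\to W$ whose graph lies in $R$. At a state $w$:
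\begin{itemize}
\item $\start$ holds if $w=w_0$;
\item $\E\nx[\beta]_i$ holds if $\beta$ holds at $\suc_i(w)$, and $\A\nx\beta$ holds if this is so for every $i$;
\item $\E\ev[\gamma]_i$ holds if $\gamma$ holds at one of $w,\suc_i(w),\suc_i(\suc_i(w)),\dots$;
\item $\A\ev\gamma$ holds if every infinite $R$-path from $w$ contains a state, possibly $w$, where $\gamma$ holds.
\end{itemize}
The model \emph{satisfies} $\C$ if every clause holds at every state reachable from $w_0$. All the models we construct are trees, so it does not matter whether satisfiability refers to all models or to tree models only.

Since successors always exist, $\alpha\imp\A\nx\bot$ holds at a state exactly when $\alpha$ is false there. Temporal resolution uses this equivalence to remove such clauses \cite{FDP01,BF99}. We use it to write propositional constraints as step clauses.

\subsection{Trees as Models}

We regard a tree labelled by sets of propositions as a model: $w_0=\varepsilon$, $R$ is the child relation, and $\suc_i(x)$ is the child of $x$ numbered $\min(i,\deg(x))$.

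For general $\Sigma$ and $D$, fix a finite set $P$ of propositions and any injection $\code\colon\Sigma\times D\to 2^P$. If $\Sigma=2^P$ and there is only one degree, we may take $\code(\sigma,d)=\sigma$. For a $(\Sigma,D)$-tree $T$, let $\code(T)$ be the same tree with each node $x$ relabelled by $\code(V(x),\deg(x))$. An \emph{expansion} of $\code(T)$ is obtained by adding propositions outside $P$ to its labels.

\begin{definition}[Language of a clause set]
A clause set $\C$ \emph{defines} the set of those $(\Sigma,D)$-trees $T$ for which some expansion of $\code(T)$ satisfies $\C$.
\end{definition}

\section{B\"uchi Tree Automata}
\label{sec:automata}

\begin{definition}[B\"uchi tree automaton]
A \emph{B\"uchi tree automaton} $\B=\langle\Sigma,D,S,\delta,F_0,F_B\rangle$ has a finite set $S$ of states, initial states $F_0\subseteq S$, accepting states $F_B\subseteq S$, and a set $\delta(s,\sigma,d)\subseteq S^d$ for each $s\in S$, $\sigma\in\Sigma$ and $d\in D$.
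\end{definition}

A \emph{run} on a $(\Sigma,D)$-tree $T$ is a map $\tau\colon T\to S$ such that $\tau(\varepsilon)\in F_0$ and
\[
(\tau(x1),\dots,\tau(xd))\in\delta(\tau(x),V(x),d)
\]
for each node $x$, where $d=\deg(x)$. The run is \emph{accepting} if it visits $F_B$ infinitely often on every branch, and then $\B$ \emph{accepts} $T$. The automaton is \emph{deterministic} if $F_0$ and all the sets $\delta(s,\sigma,d)$ have at most one element.

\section{From B\"uchi Tree Automata to $\BNF$}
\label{sec:to-bnf}

A \emph{transition} of $\B$ is a tuple $t=(s,\sigma,s_1,\dots,s_d)$ with $(s_1,\dots,s_d)\in\delta(s,\sigma,d)$. We call $s$ its \emph{source}, and write $\Delta(s)$ for the set of transitions with source $s$. We use each transition as a new proposition, and add one more new proposition $f$. Let $\Lit(t)$ consist of
\begin{itemize}
\item the literals over $P$ that are true under the valuation $\code(\sigma,d)$, and
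\item the literal $\lnot f$, if $s\notin F_B$.
\end{itemize}
The \emph{characteristic clause set} $\BNF_\B$ consists of the following clauses, where $t=(s,\sigma,s_1,\dots,s_d)$ ranges over all transitions and double negations are cancelled.
\begin{align}
\start &\imp \textstyle\bigvee_{q\in F_0}\bigvee\Delta(q) \label{eq:init}\\
t &\imp \E\nx\bigl[\textstyle\bigvee\Delta(s_i)\bigr]_i && (1\leq i\leq d) \label{eq:tran}\\
t\land\lnot\ell &\imp \A\nx\bot && (\ell\in\Lit(t)) \label{eq:lab}\\
\top &\imp \A\ev f \label{eq:acc}
\end{align}
Each of these is a $\BNF$ clause as it stands. Clauses \eqref{eq:lab} say that all of $\Lit(t)$ holds wherever $t$ does. Clause \eqref{eq:acc}, being required at every reachable state, says that $f$ holds infinitely often on every infinite path from the initial state.

\subsection{Correctness}

\begin{theorem}
\label{thm:main}
For every B\"uchi tree automaton $\B$, the clause set $\BNF_\B$ is satisfiable if, and only if, $\B$ has an accepting run on some tree. Moreover, $\BNF_\B$ defines exactly the set of $(\Sigma,D)$-trees accepted by $\B$.
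\end{theorem}

\begin{proof}
(I) \emph{From a run to a model.} Let $\tau$ be an accepting run on $T$, and let $t_x$ be the transition that it uses at the node $x$. Expand $\code(T)$ by making $t_x$ the only transition true at $x$, and making $f$ true at $x$ exactly when $\tau(x)\in F_B$. Clauses \eqref{eq:init} and \eqref{eq:tran} hold because $\tau$ is a run, \eqref{eq:lab} holds by the definition of $\Lit(t_x)$, and \eqref{eq:acc} holds because $\tau$ is accepting.

\medskip\noindent
(II) \emph{From a model to a run.} Let $\M$ be any model of $\BNF_\B$. We grow a labelled tree $T'$ from the root, giving each node $x$ a reachable state $h(x)$ of $\M$ and a transition $t_x$ true at $h(x)$.

Put $h(\varepsilon)=w_0$, and use \eqref{eq:init} to choose $t_\varepsilon$ with source in $F_0$. Given $t_x=(s,\sigma,s_1,\dots,s_d)$, give $x$ the label $\sigma$ and $d$ children. For $1\leq i\leq d$, put $h(xi)=\suc_i(h(x))$, and use \eqref{eq:tran} to choose $t_{xi}\in\Delta(s_i)$ true at $h(xi)$. By construction, the sources of the $t_x$ form a run of $\B$ on $T'$.

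The map $h$ sends each branch of $T'$ to an $R$-path from $w_0$. By \eqref{eq:acc}, $f$ holds at $h(x)$ for infinitely many nodes $x$ of the branch. For each of these, \eqref{eq:lab} gives $\lnot f\notin\Lit(t_x)$, so the source of $t_x$ is in $F_B$. Hence the run is accepting.

Finally, suppose that $\M$ is an expansion of $\code(T)$. If $h(x)=x$, then \eqref{eq:lab} and the injectivity of $\code$ show that $x$ has the same label and degree in $T'$ as in $T$, and so $h(xi)=xi$ for each child $xi$. As $h(\varepsilon)=\varepsilon$, induction gives $T'=T$. Thus $\B$ accepts $T$.
\end{proof}

\section{From $\BNF$ to B\"uchi Tree Automata}
\label{sec:to-buchi}

Let $\C$ be a clause set over a finite set $Q$ of propositions, let $\Ev$ be the set of its sometime clauses, and let $D$ be a finite set of positive integers. The \emph{premise} of a clause is its left-hand side, and its \emph{goal} is the formula $\beta$ or $\gamma$ on its right-hand side. An edge $(x,y)$ of a tree is a \emph{$c$-edge} if $c$ is an $\A$ clause, or if $c$ is an $\E$ clause with index $i$ and $y=\suc_i(x)$.

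At each node $x$ of a $(2^Q,D)$-tree we record a set $X(x)$ of clauses that are \emph{due}, and a set $Y(x)\subseteq X(x)\cap\Ev$ of clauses that are being watched. At the root, $X(\varepsilon)$ is the set of initial clauses and $Y(\varepsilon)=\emptyset$. For a child $y$ of $x$, put $c$ in $X(y)$ exactly when $(x,y)$ is a $c$-edge and one of the following holds:
\begin{itemize}
\item $c$ is a step clause whose premise holds at $x$;
\item $c$ is a sometime clause whose goal is false at $x$, and either its premise holds at $x$ or $c\in X(x)$.
\end{itemize}
The watched set follows the breakpoint rule of \cite{MH84}:
\[
Y(y)=\begin{cases}
X(y)\cap Y(x) & \text{if } Y(x)\neq\emptyset,\\
X(y)\cap\Ev & \text{if } Y(x)=\emptyset.
\end{cases}
\]

These rules determine the pairs $(X,Y)$ at the children of $x$ from the pair, the label and the degree of $x$. They therefore describe a deterministic automaton $\B_{\C,D}$ over the alphabet $2^Q$. Its states are the pairs $(X,Y)$ with $X\subseteq\C$ and $Y\subseteq X\cap\Ev$, and it starts in $(X(\varepsilon),\emptyset)$. It makes the move just described if the current label satisfies the goal of every clause in $X\setminus\Ev$, and has no move otherwise. Its accepting states are those with $Y=\emptyset$.

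\begin{theorem}
\label{thm:converse}
The automaton $\B_{\C,D}$ accepts exactly the $(2^Q,D)$-trees that satisfy $\C$. If $k\geq 1$ and no index in $\C$ exceeds $k$, then $\C$ is satisfiable if, and only if, $\B_{\C,\{k\}}$ has an accepting run on some tree.
\end{theorem}

\begin{proof}
A run on $T$ exists exactly when the goal of each initial or step clause holds wherever that clause is due, that is, when $T$ satisfies these clauses. The run is then $x\mapsto(X(x),Y(x))$. Say that $c\in\Ev$ \emph{persists} on a branch if it is due at all but finitely many of its nodes. Steps 1 and 2 show that the run is accepting exactly when $T$ satisfies the sometime clauses.

\medskip\noindent
\emph{Step 1. A clause $c\in\Ev$ fails in $T$ if, and only if, it persists on some branch.}
Failure means that there is a path $x_0,x_1,\dots$ of $c$-edges with the premise of $c$ true at $x_0$ and its goal false throughout. In that case $c$ is due at $x_1,x_2,\dots$, so it persists. Conversely, let $c$ persist on a branch. Since $c$ is not due at the root, the branch has a last node $x_0$ at which $c$ is not due. By the definition of $X$, the part of the branch starting at $x_0$ is such a path.

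\medskip\noindent
\emph{Step 2. Some clause persists on a branch if, and only if, $Y$ is empty only finitely often on it.}
Suppose that $c\in\Ev$ is due from some node onwards. If $Y$ is ever empty after that node, then $c$ enters $Y$ at the next node and never leaves. So $Y$ is empty only finitely often. Conversely, if $Y$ is non-empty from some node onwards, then from there its values form a decreasing sequence of non-empty finite sets. They have a common element, which persists.

\medskip\noindent
\emph{Step 3. Satisfiability.}
An accepted tree is a model of $\C$ by the above. Conversely, let $\M$ satisfy $\C$. On the full $k$-ary tree put $h(\varepsilon)=w_0$ and $h(xi)=\suc_i(h(x))$, and label $x$ by $L(h(x))\cap Q$. The map $h$ sends each node to a reachable state that agrees with it on $Q$, and each edge $(x,xi)$ to a step along the index $i$. As no index in $\C$ exceeds $k$, a root, edge or path witnessing the failure of a clause in this tree would be sent to a witness of its failure in $\M$. So the tree satisfies $\C$, and $\B_{\C,\{k\}}$ accepts it.
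\end{proof}

\begin{corollary}
\label{cor:exact}
A set of $(\Sigma,D)$-trees is the language of a B\"uchi tree automaton if, and only if, it is defined by a clause set.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, take $Q\supseteq P$, and replace the transition function $\delta$ of $\B_{\C,D}$ by
\[
\delta'(s,\sigma,d)=\bigcup\{\delta(s,v,d) : v\subseteq Q,\ v\cap P=\code(\sigma,d)\}.
\]
Choosing such a $v$ at every node of $T$ amounts to choosing an expansion of $\code(T)$ over $Q$. By Theorem~\ref{thm:converse}, the new automaton accepts $T$ exactly when some expansion satisfies $\C$.
\end{proof}

\section{Example}
\label{sec:example}

Take a one-letter alphabet $\{\sigma\}$, $D=\{2\}$ and $P=\emptyset$. Let $\B$ have the states $a,b,g$, with $F_0=\{a\}$, $F_B=\{g\}$ and
\[
\delta(a,\sigma,2)=\{(g,b)\},\qquad
\delta(b,\sigma,2)=\{(a,g)\},\qquad
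\delta(g,\sigma,2)=\{(g,g)\}.
\]
There is one input tree and one run. On the branch with directions $2,1,2,1,\dots$ the run alternates between $a$ and $b$, so $\B$ accepts nothing. Writing $t_a,t_b,t_g$ for the three transitions, $\BNF_\B$ is
\[
\begin{array}{lll}
\start\imp t_a\\
t_a\imp\E\nx[t_g]_1 & t_a\imp\E\nx[t_b]_2 & t_a\land f\imp\A\nx\bot\\
t_b\imp\E\nx[t_a]_1 & t_b\imp\E\nx[t_g]_2 & t_b\land f\imp\A\nx\bot\\
t_g\imp\E\nx[t_g]_1 & t_g\imp\E\nx[t_g]_2\\
\top\imp\A\ev f.
\end{array}
\]
In any model, $t_a$ or $t_b$ would hold at every state of the path with indices $2,1,2,1,\dots$ from $w_0$. Then $f$ would never hold on that path, so the set is unsatisfiable, as it should be.

The example shows why the meaning of $f$ matters. Suppose that the two clauses in the right-hand column were replaced by the customary requirement that $f$ implies an accepting transition, here $t_g$. Making every proposition true everywhere would then give a model. The customary encoding needs its partition constraint to rule this out.

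The example also shows that the clause set printed in \cite[\S5]{Bol22} does not establish Theorem~1 of that paper. Its eventuality clauses, numbered (4.3) and (4.5) there, ask for a flag $l$ only along paths that keep to one index. In our run every such path reaches $g$ within two steps and stays there. Interpret the state propositions of \cite{Bol22} by the run, make $l$ true exactly at the nodes in state $g$, and make the other auxiliary propositions $y,u,v,w,z$ true everywhere. All of the clauses (1)--(4) of \cite{Bol22} then hold, although $\B$ is empty. The existence of a suitable clause set is not affected, by Theorem~\ref{thm:main} above.

\section{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:converse} give Theorems~1 and~3 of \cite{Bol22}, for all nondeterministic B\"uchi tree automata and all finite clause sets. An automaton with $N$ transitions is encoded using $N+1$ new propositions and at most $2+N(\max D+|P|+1)$ clauses. A set of $n$ clauses, $m$ of them sometime clauses, yields a deterministic automaton with $2^{n-m}3^m$ states.

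The proofs also show where the expressive power of $\BNF$ lies, for a fixed finite set of degrees. With all propositions visible, a clause set can be checked deterministically, so nondeterminism enters only when propositions are hidden. With hidden propositions allowed, Corollary~\ref{cor:exact} and Theorem~\ref{thm:main} show that every definable set of $(\Sigma,D)$-trees can be defined using $\top\imp\A\ev f$ as the only sometime clause.

\end{document}
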